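# Iterative Value-Guided Tilting Can Be Exponentially Unstable, Even with Exact Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Value-Guided Tilting (IVT) fine-tunes a masked diffusion model by splitting a reward tilt $A$ into $J$ phases. We prove two worst-case lower bounds for it, with rewards in $[-1,1]$ and with exact critics, distillation and sampling. First, $J$ equal phases can amplify a denoiser error that is at most $\varepsilon$ at *every* state by a factor $e^{\Omega(\min\{A,J\})}$, until the total variation error reaches a constant. A single phase on the same instance has error $O(\varepsilon)$. Second, the first-order variant needs $e^{\Omega(A)}$ phases to reach a small constant error, even from a perfect pretrained model and with any schedule fixed in advance. The hard instances depend on the schedule, and have sequence length three and vocabulary size $O(A)$. At fixed length, both bounds are tight up to the constant in the exponent. The cause is that the critic is trained on re-noised samples. When it is trained on the sampler's own trajectories, the first-order variant needs only $O(A^2)$ phases at fixed length and accuracy.

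## 1 Introduction

Given a pretrained masked diffusion model with output law $p^0$ and a black-box reward $r$, reward fine-tuning seeks a model for

$$p^A\propto p^0e^{Ar}.$$

IVT (Anonymous, 2026; Chemaou et al., 2026) approaches this target through tilt levels $0=a_0<\dots<a_J=A$. Each phase draws samples from the current model, masks them again, fits a critic to them, and reweights the denoiser with that critic. The *exact* variant uses a soft value as its critic. The *first-order* variant uses the expected reward.

Two guarantees are known for the exact variant. Theorem 5.1 of Anonymous (2026) bounds the final KL divergence by $\widetilde C_J\varepsilon^{2^{-J}}$. Theorem 6.2 of Chemaou et al. (2026) gives a total variation bound that is linear in the errors. For bounded rewards and steps, its prefactor is $e^{O(LA)}$, where $L$ is the sequence length.

Both results measure errors on average. Some exponential loss is then expected, because an error can hide on a rare set that the tilt later makes typical. Uniformly small errors cannot hide in this way, and exact tilting does not enlarge them. It is therefore natural to hope that IVT is stable under uniform accuracy, and that polynomially many small steps make its first-order variant accurate. We show that both hopes fail.

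We make three contributions, all for bounded rewards and for exact learning and sampling.

- The exact variant can amplify a uniform initial error exponentially (Theorem 3.1). On our instance, many phases are exponentially worse than one.
- The first-order variant needs exponentially many phases in the worst case, even with no initial error (Theorem 3.2). For fixed $L\ge3$, both lower bounds are tight up to the constant in the exponent (Proposition 3.4).
- We trace the instability to re-noising. With critics trained on the sampler's trajectories, the first-order error is at most $L^2(\varepsilon+A^2/2J)$ for equal steps (Proposition 5.1).

**Notation.** A *state* $x$ is a partially masked sequence of length $L$, with masked positions $\mathcal M(x)$. The state $x^{\ell\to y}$ has token $y$ at position $\ell$. Conditioning on $x$ means conditioning on agreement with its unmasked tokens. We write $\operatorname{osc}f=\max f-\min f$ and $\sigma(t)=1/(1+e^{-t})$. The steps are $\delta_j=a_{j+1}-a_j$, with maximum $\delta_{\max}$.

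## 2 Preliminaries on masked diffusion and IVT

A denoiser $d$ assigns a distribution $d^\ell(\cdot\mid x)$ to each state $x$ and each $\ell\in\mathcal M(x)$. We omit diffusion time, since exact masked posteriors do not depend on it (Ou et al., 2025). The continuous-time sampler reveals positions one by one in uniformly random order. Its output law is denoted by $p[d]$.

Conversely, $d[p]$ denotes the exact denoiser of a law $p$. We always have $p[d[p]]=p$. However, $d[p[d]]$ can differ from $d$, because different reveal orders may generate different laws. We compare denoisers through

$$\rho(d,d')=\max_{x,\ell}\ \operatorname{osc}_y\log\frac{d^\ell(y\mid x)}{d'^{\ell}(y\mid x)} .$$

The maximum is over reachable states, $y$ ranges over the common support, and $\rho=\infty$ if the supports differ. Every log-ratio above is at most $\rho(d,d')$ in absolute value.

An *instance* is a pair $(d_0,r)$. As in IVT, the targets are tilts of the model's own output law: $p^0=p[d_0]$ and $p^a\propto p^0e^{ar}$. Write $p_j=p[d_j]$. When every regression and distillation problem is solved exactly, IVT is the recursion

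$$d_{j+1}^\ell(y\mid x)\propto d_j^\ell(y\mid x)\,e^{h_j(x^{\ell\to y})},\qquad h_j(x)=\begin{cases}\log\mathbb E_{p_j}[e^{\delta_jr}\mid x]&\text{(exact)},\\ \delta_j\,\mathbb E_{p_j}[r\mid x]&\text{(first-order)}.\end{cases}\tag{1}$$

The expectations are conditionals of $p_j$ because the critic is fitted on re-noised samples.

## 3 Error amplification along the tilt path

**H1** (Bounded reward). $|r|\le1$.

**H2($\varepsilon$)** (Uniform initial accuracy). $\rho(d_0,d[p^0])\le\varepsilon$.

Set $N=A/\max\{1,\delta_{\max}\}$. For equal steps, $N=\min\{A,J\}$. In the next two theorems, $c,N_0>0$ are absolute constants.

**Theorem 3.1** (Exact variant). *Fix a schedule with $N\ge N_0$, and let $\varepsilon\in(0,1]$. There is an instance with $L=3$ and $O(N)$ tokens, satisfying H1 and H2($\varepsilon$), on which the exact variant of (1) has*

$$\mathrm{TV}(p_J,p^A)\ge c\min\{1,\ e^{cN}\varepsilon\}.$$

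*Throughout the run, the ratios $p_j/p^{a_j}$, $d_j/d[p^{a_j}]$ and $d_j/d[p_j]$ lie in $[1/2,2]$.*

**Theorem 3.2** (First-order variant). *Fix a schedule with $A\ge N_0$ and $J\le e^{cA}$. There is an instance with $L=3$ and $O(A)$ tokens, satisfying H1 and H2(0), on which the first-order variant of (1) has*

$$\mathrm{TV}(p_J,p^A)\ge c .$$

Both theorems extend to every $L\ge3$ by adding positions that hold a constant token. Longer sequences also allow the error to approach one.

**Corollary 3.3.** *For every $\xi>0$ there are $L_\xi$, $N_\xi$ and $c_\xi>0$ with the following property. In each case below, some instance of length $L_\xi$ satisfying H1 has $\mathrm{TV}(p_J,p^A)\ge1-\xi$:*

1. *the exact variant under H2($e^{-c_\xi N}$), for any schedule with $N\ge N_\xi$;*
2. *the first-order variant under H2(0), for any schedule with $A\ge N_\xi$ and $J\le e^{c_\xi A}$.*

The following upper bounds are simple uniform-norm counterparts of the bound of Chemaou et al. (2026).

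**Proposition 3.4.** *Under H1 and H2($\varepsilon$), for any $L$ and any schedule, recursion (1) satisfies*

$$\mathrm{TV}(p_J,p^A)\le\begin{cases}\frac L2\,\varepsilon\prod_j\big(1+4L\min\{1,\delta_j/2\}\big)&\text{(exact)},\\[2pt] \frac L2\,e^{2LA}\big(\varepsilon+\frac12\sum_j\delta_j^2\big)&\text{(first-order)}.\end{cases}$$

The proofs are in Appendix B.

**Tightness.** Fix $L\ge3$ and let $A$ and $J$ be large. With equal steps, the worst-case amplification of the exact variant is $e^{\Theta(\min\{A,J\})}$. The number of first-order phases needed to guarantee a small constant error is $e^{\Theta(A)}$. By contrast, one exact phase has error at most $20\varepsilon$ on the instance of Theorem 3.1.

**Consequence for existing guarantees.** That instance satisfies the hypotheses of both results quoted in Section 1. Its critic and distillation errors vanish, its initial error is at most $3\varepsilon$, and its ratio constants are absolute. With unit steps, an initial error $e^{-cA}$ already produces a constant final error. The exponential dependence on $A$ therefore cannot be removed, even if the averaged assumptions are replaced by uniform ones.

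## 4 The source of the amplification

We work with models on which (1) reduces to one number per token. A *triple system* is a family of three-element sets of tokens, any two of which share at most one token. Each triple $e$ has a weight $w(e)$ and a reward $r(e)$.

Let $\pi_a$ be the law obtained by choosing $e$ with probability proportional to $w(e)e^{ar(e)}$ and ordering it uniformly. Put $W_a(v)=\sum_{e\ni v}w(e)e^{ar(e)}$. For a positive function $F$ on tokens, let $d[a,F]$ agree with $d[\pi_a]$ except at the fully masked state. There, every position has law proportional to $F(v)W_a(v)$. Finally, set $S(e)=\sum_{v\in e}F(v)$.

Suppose the triples containing $v$ have exactly two rewards, which differ by one. We call the two groups the *low* and *high* classes of $v$. Let $W^{\rm lo},W^{\rm hi}$ be their total weights, and let $\bar S^{\rm lo},\bar S^{\rm hi}$ be the $w$-weighted averages of $S$ over them. Define

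$$t(v)=\log(W^{\rm lo}/W^{\rm hi}),\qquad b(v)=\log(\bar S^{\rm hi}/\bar S^{\rm lo}).$$

**Lemma 4.1.** *The output law of $d[a,F]$ is proportional to $\pi_aS$. If $d_0=d[0,F^0]$, both variants give $d_j=d[a_j,F^j]$, where $u^j=\log F^j$ evolves as follows. It is constant at any token that lies in a single triple. At a token with two classes as above,*

$$u^{j+1}-u^j=\int_{a_j}^{a_{j+1}}\big[\sigma(\hat a-t+b^j)-\sigma(a-t)\big]\,da,\tag{2}$$

*with $\hat a=a$ for the exact variant and $\hat a=a_j$ for the first-order variant.*

The mechanism is as follows. Near tilt $t(v)$, the token $v$ switches from its low class to its high class, and (2) adds about $b$ to its error. Suppose its two old companions have error $-u$ and its two new companions have error $+u$. Then

$$b\approx\log\frac{1+2e^{u}}{1+2e^{-u}}\approx\frac43u .$$

Thus $v$ acquires a larger error than any of its companions had. We chain $\Theta(N)$ such switches. In the first-order variant, the discretization error itself starts the chain.

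## 5 Critics trained on trajectories

The term $b$ appears because re-noising lets errors in *other* tokens bias the critic at $v$. Once the sampler has revealed $v$, those errors play no role in its continuation.

This suggests a different critic. Let $V_j(x)$ be the expected final reward when the sampler with denoiser $d_j$ starts from $x$. It is the population solution of regressing the reward on the states that the sampler visits.

**Proposition 5.1.** *Assume H1 and H2($\varepsilon$), and run the update in (1) with $h_j=\delta_jV_j$. For any $L$ and any schedule,*

$$\mathrm{TV}(p_J,p^A)\le L^2\Big(\varepsilon+\tfrac12\sum_j\delta_j^2\Big).$$

Together with Theorem 3.2, this separates the two ways of training a first-order critic exponentially.

**Scope.** Our lower bounds concern the idealized recursion (1) and schedules chosen before the instance. The chain passes through tokens of exponentially small probability, and we do not claim that it explains any reported experiment. We leave open the case $L=2$ and the best constants in the exponents, including their dependence on $L$.

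## A Background and related work

### A.1 Comparison with the closest results

The two analyses of IVT discussed in Section 1 are upper bounds. We know of no earlier lower bound showing that its iteration amplifies uniform errors, or that its first-order variant needs exponentially many phases.

The token-wise correction in (1) is due to Wan et al. (2026). Their method applies it once, which corresponds to the stable case $J=1$ of Proposition 3.4.

Qian et al. (2026) iterate the same correction for a uniform-replacement process. Their error recursion contains an additive term for the mismatch between the frozen denoiser and the posterior of its own output law. We show that, for masked diffusion, this kind of mismatch can feed back on itself.

Discrete Tilt Matching (Chen et al., 2026) constructs its targets differently. Without a control variate, its population update is the exact denoiser of the tilted current law. It discards the mismatch in every phase, so our lower bounds do not apply to it.

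### A.2 Broader related work

Iterative tilting for continuous models was developed by Pachebat et al. (2025) and Potaptchik et al. (2025). Incompatibility of conditionals is a classical topic (Arnold and Press, 1989), recently studied for masked models by Kim (2026) and Sana et al. (2026). Han (2026) analyzes drift caused by parallel decoding, which is absent here.

The instability resembles off-policy divergence in reinforcement learning (Baird, 1995), although it involves neither function approximation nor bootstrapping. Chains of gadgets activated in sequence also appear in the policy gradient lower bound of Li et al. (2021).

The update of Section 5 is natural policy gradient (Kakade, 2001). Its analysis is a discrete version of the known correspondence between natural gradient flow and the entropy regularization path (Müller and Cayci, 2024).

## B Proofs

### B.1 Proof of Lemma 4.1

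Each position has marginal proportional to $W_a$ under $\pi_a$. If position $\ell$ is revealed first, the sampler outputs $x$ with probability proportional to $F(x^\ell)\pi_a(x)$, with a constant independent of $\ell$. Averaging over $\ell$ gives the first claim.

Two tokens determine their triple. Hence, if $x$ has a revealed token, $h_j(x^{\ell\to y})$ is $\delta_j$ times the reward of that triple, in both variants. At such states the update turns $d[\pi_{a_j}]$ into $d[\pi_{a_{j+1}}]$.

At the fully masked state, the update gives

$$u^{j+1}(v)-u^j(v)=h_j(v)-\log\mathbb E_{\pi_{a_j}}[e^{\delta_jr}\mid v].$$

This vanishes if $v$ lies in one triple. If $v$ has two classes, its high class has conditional probability $\sigma(a_j-t)$ under $\pi_{a_j}$ and $\sigma(a_j-t+b^j)$ under $p_j$. Equation (2) follows because $\sigma$ is the derivative of $\log(1+e^{x})$. ∎

### B.2 The chain

Let $\eta>0$ be a small absolute constant, fixed at the end. All $O(\cdot)$ constants are absolute and independent of $\eta$. Take $n\ge1$, $\kappa\in(0,\eta]$ and $\theta\in[0,\eta]$, and put

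$$T=\log(1/\eta),\qquad D=2T+\max\{1,\delta_{\max}\},\qquad \tau_k=\log(1/\kappa)+kD .$$

We require

$$A\ge3\log(1/\kappa)+(3n+2)D.\tag{3}$$

For $0\le k\le n$ we can then choose $j_k$ with $a_{j_k}\in[\tau_k+T,\ \tau_{k+1}-T]$. Set $j_{n+1}=J$, so that $a_{j_{n+1}}\ge\tau_{n+1}+T$.

**Triples.** The tokens of *level* $k\in\{0,\dots,n+1\}$ are $(k,s,i)$, with $s\in\{+,-\}$ and $i\in\mathbb Z_5$. Each $*$ below is a fresh token used in no other triple. The token $v=(k,s,i)$ *owns* the following triples.

| Level | Triple | Reward | Weight |
|---|---|---|---|
| $k=0$ | $\{v,*,*\}$ | $0$ | $1$ |
| $1\le k\le n$ | $\{v,(k-1,-s,i+2),(k-1,-s,i-2)\}$ | $-1$ | $\alpha_k=\frac\kappa2(\frac\eta2)^{k-1}$ |
| $1\le k\le n$ | $\{v,(k-1,s,i+1),(k-1,s,i-1)\}$ | $0$ | $\beta_k=\alpha_ke^{-\tau_k}$ |
| $k=n+1$ | $\{v,(n,-s,i+2),(n,-s,i-2)\}$ | $0$ | $\alpha_{n+1}=\frac\eta2\beta_n$ |
| $k=n+1$ | $\{v,*,*\}$ | $1$ | $\beta_{n+1}=\alpha_{n+1}e^{-\tau_{n+1}}$ |

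This is a triple system. Indeed, two distinct elements of $\mathbb Z_5$ can be written as $\{i-m,i+m\}$, with $m\in\{1,2\}$, in exactly one way. A pair from consecutive levels determines the owner, and the signs then determine the triple.

**Seeds.** The two variants start the chain differently.

- *Exact variant.* Take $\kappa=\eta$ and $F^0(0,\pm,i)=e^{\pm\theta}$, with $F^0=1$ elsewhere.
- *First-order variant.* Assume $\delta_{\max}\le\eta$. Take $\kappa=\eta/J$ and $F^0\equiv1$. Give each token $v=(0,+,i)$ an extra triple $\{v,*,*\}$ of reward $-1$ and weight $\theta$.

There are at most $10n+70$ clean tokens. The construction has three properties.

**(a)** Every non-fresh token has two classes whose rewards differ by one. At level $k\ge1$, the owned triples carry at least a fraction $1-\eta$ of each class. Hence $t=t_k=\tau_k+O(\eta)$. This follows from the table, since a token of level $k\le n$ lies in two triples of each type owned by level $k+1$ that involve level $k$.

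**(b)** Flipping all signs preserves the weights and rewards of all triples other than the extra ones.

**(c)** Let $R_s$ be the set of sequences from the reward-one triples of sign $s$. Then $\pi_A(R_+)=\pi_A(R_-)\ge1/4$. Indeed, (3) gives $\beta_{n+1}e^A\ge2$, so these ten triples have total tilted weight at least $20$. All other triples have total tilted weight at most $10+O(\eta)$.

By symmetry in $i$, we may write $u^j_{k,s}=u^j(k,s,i)$. Define

$$z_k^j=u^j_{k,+}-u^j_{k,-},\qquad Z_k=\max_j|z_k^j|,\qquad M=\max_kZ_k,\qquad y_k=z_k^J .$$

For a token with switching time $t$, put $\gamma^j=\sigma(a_{j+1}-t)-\sigma(a_j-t)$. These numbers are nonnegative and sum to at most one. Since $|\sigma''|\le\sigma'$, we also have

$$e^{-|y|}\le\sigma'(x+y)/\sigma'(x)\le e^{|y|}.\tag{4}$$

### B.3 Amplification along the chain

In this subsection we assume $\theta>0$ and $M\le\eta$. Section B.4 chooses $\theta$ so that this holds.

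**Lemma B.1.** *At every token and every phase, $u^j=O(\eta)$.*

*Proof.* Fresh tokens have $u=0$. Suppose that $|u^i|\le1$ everywhere for all $i\le j$. Then $|b^i|\le2$, and (2) and (4) give

$$|u^{i+1}-u^i|=O(|b^i|+\eta)\,\gamma^i .$$

At level $0$, we have $\sum_i\gamma^i\le W^{\rm lo}/W^{\rm hi}\le2\eta$. Since $|u^0|\le\eta$, it follows that $u=O(\eta)$ up to phase $j+1$.

At a level $1\le k\le n$, the values of $S$ on the two owned triples differ by $2|F_{k-1,+}-F_{k-1,-}|=O(M)$. By (a), $b^i=O(\eta)$, and so $u=O(\eta)$ up to phase $j+1$.

At level $n+1$, these values differ by $2|F_{n,-s}-1|$, which is $O(\eta)$ by the preceding case. The same conclusion follows.

The constants do not depend on $j$. For small $\eta$ all these bounds are at most one, which closes the induction. ∎

**Lemma B.2.** *Let $\lambda_k=4/3$ for $k\le n$ and $\lambda_{n+1}=2/3$. For $1\le k\le n+1$, we have $Z_k\le2Z_{k-1}$ and*

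$$z_k^{j+1}-z_k^j=\gamma_k^j\big[\lambda_kz_{k-1}^j+O(\eta)Z_{k-1}\big].\tag{5}$$

*Proof.* Put $Y=Z_{k-1}+Z_k+Z_{k+1}$, with $Z_{n+2}=0$, and omit the index $j$. By Lemma B.1, $S=3+O(\eta)$ on every triple, and $F_{m,+}-F_{m,-}=(1+O(\eta))z_m$ at every level $m$.

Compare a triple $e$ containing $(k,+,i)$ with its sign flip $e'$. We always have $S(e)-S(e')=O(Y)$. For the owned triples, up to an error $O(\eta Y)$, this difference equals:

- $z_k-2z_{k-1}$ for the low triple;
- $z_k+2z_{k-1}$ for the high triple if $k\le n$;
- $z_k$ for the high triple if $k=n+1$.

Properties (a) and (b) now give

$$b_+-b_-=\log\frac{\bar S^{\rm hi}_+}{\bar S^{\rm hi}_-}-\log\frac{\bar S^{\rm lo}_+}{\bar S^{\rm lo}_-}=\lambda_kz_{k-1}+O(\eta Y).$$

Subtract (2) for the two signs. Since $b_\pm$ and $\hat a-a$ are $O(\eta)$, the mean value theorem and (4) give

$$z_k^{j+1}-z_k^j=(1+O(\eta))\,\gamma_k^j\,(b_+-b_-).$$

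This proves (5) with $Y$ in place of $Z_{k-1}$. As $z_k^0=0$, summing gives $Z_k\le\frac43Z_{k-1}+O(\eta)Y$. Backward induction from $k=n+1$ yields $Z_k\le2Z_{k-1}$ for small $\eta$. Hence $Y\le7Z_{k-1}$. ∎

We say that level $k$ *settles* if

$$Z_k\le2|y_k|\qquad\text{and}\qquad|z_k^j-y_k|\le|y_k|/100\quad\text{for all }j\ge j_k .$$

**Lemma B.3.** *Level $0$ settles. Moreover, $|y_0|\ge\theta$ for the exact variant, and $|y_0|\ge c_0\theta/J$ for the first-order variant, with $c_0>0$ absolute.*

*Proof.* For the exact variant, both signs have the same $t$. We have $b_+-b_-=O(Z_0+Z_1)=O(Z_0)$ and $\sum_j\gamma^j\le\eta$. Subtracting (2) as above gives $z_0^j=2\theta+O(\eta)Z_0$ for all $j$. Thus $z_0^j=2\theta(1+O(\eta))$, as required.

For the first-order variant, put $\psi(x)=x/(1+x)$, $\omega_s=e^{t(0,s,i)}$ and $Q_s=\omega_se^{-b_s^j}$. Equation (2) becomes

$$u^{j+1}_{0,s}-u^j_{0,s}=\int_{a_j}^{a_{j+1}}\big[\psi(\omega_se^{-a})-\psi(Q_se^{-a_j})\big]\,da .$$

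Let $S_s=F_{0,s}+2$ and $\kappa'=2\beta_1\le\kappa$. Let $S'_s$ and $S''_s$ be the values of $S$ on the low and high level-one triples containing $(0,s,i)$. Then

$$\omega_s=\frac{\theta\mathbf 1_{s=+}+\kappa}{1+\kappa'},\qquad Q_s=\frac{\theta\mathbf 1_{s=+}S_s+\kappa S'_s}{S_s+\kappa'S''_s}.$$

Each of $S_s,S'_s,S''_s$ is $3+O(\eta)$ and changes by $O(Z_0)$ under a sign flip. Therefore

$$Q_-=O(\kappa),\qquad Q_+=Q_-+\theta+O(\kappa)(\theta+Z_0),$$

and the same estimates hold for $\omega_\pm$. On $[0,\infty)$ we have $|\psi'|\le1$ and $|\psi''|\le2$. Hence, for $0<x\le1$,

$$\psi(Q_+x)-\psi(Q_-x)=\psi(\theta x)+O(\kappa x)(\theta+Z_0),$$

and likewise for $\omega_\pm$. Summing over phases, with $\sum_j\delta_je^{-a_j}=O(1)$, gives

$$z_0^j=-G_j+O(\kappa)(\theta+Z_0),\qquad G_j=\sum_{i<j}\int_{a_i}^{a_{i+1}}\big[\psi(\theta e^{-a_i})-\psi(\theta e^{-a})\big]\,da .$$

The $i$th summand is within absolute constant factors of $\theta\delta_i^2e^{-a_i}$. The steps with $a_i<1$ have total length at least one, so Cauchy–Schwarz gives $G_J=\Omega(\theta/J)$. In particular, $\kappa\theta=O(\eta)G_J$.

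For $j\ge j_0$ we have $e^{-a_j}\le\kappa$, so $G_J-G_j=O(\kappa\theta)$. It follows that $Z_0=(1+O(\eta))G_J$ and that $z_0^j=-(1+O(\eta))G_J$ for $j\ge j_0$. ∎

**Lemma B.4.** *The final error satisfies*

$$\mathrm{TV}(p_J,p^A)\ge\tfrac1{30}\max\big\{0.65\cdot1.3^n|y_0|,\ M/4\big\}.$$

*Proof.* Suppose that level $k-1$ settles, and let $\Gamma^j=\sum_{i<j}\gamma_k^i\in[0,1]$. By (a) and the choice of the indices $j_k$,

$$\Gamma^{j_{k-1}}=O(\eta),\qquad\Gamma^{j_k}=1-O(\eta).$$

Sum (5), separating the phases before $j_{k-1}$ from the others. For all $j$,

$$|z_k^j-\lambda_ky_{k-1}\Gamma^j|\le\big(\lambda_k/100+O(\eta)\big)|y_{k-1}| .$$

For small $\eta$, this gives $|y_k|\ge0.98\lambda_k|y_{k-1}|$ and $Z_k\le1.02\lambda_k|y_{k-1}|\le2|y_k|$. Summing (5) over the phases from $j\ge j_k$ onward gives

$$|z_k^j-y_k|=O(\eta)Z_{k-1}\le|y_k|/100 .$$

So level $k$ settles, and the smallness required of $\eta$ does not depend on $k$.

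By Lemma B.3 and induction, $|y_k|\ge1.3|y_{k-1}|$ for $k\le n$, and $|y_{n+1}|\ge0.65|y_n|$. Consequently $M\le2\max_k|y_k|\le4|y_{n+1}|$.

The target is proportional to $\pi_AS^0$, and $S^0=3$ on $R_\pm$. It therefore gives equal mass to $R_+$ and $R_-$. The law $p_J$ is proportional to $\pi_AS^J$, and $S^J=F^J_{n+1,s}+2$ on $R_s$. By (c) and Lemma B.1,

$$\mathrm{TV}(p_J,p^A)\ge\tfrac12|p_J(R_+)-p_J(R_-)|=\tfrac16(1+O(\eta))\,\pi_A(R_+)\,|y_{n+1}|\ge|y_{n+1}|/30 .\qquad∎$$

### B.4 Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

Fix $\eta$ small enough for the preceding lemmas and for the ratio bound below.

**Choice of $\theta$.** Recursion (2) depends continuously on $\theta\in[0,\eta]$, so $M=M(\theta)$ is continuous. By sign symmetry, $M(0)=0$.

Let $\bar\theta\in(0,\eta]$. If $M(\bar\theta)\le\eta$, take $\theta=\bar\theta$. Otherwise, take $\theta\in(0,\bar\theta)$ with $M(\theta)=\eta$. Section B.3 applies in both cases. Lemmas B.3 and B.4 then give, for an absolute $c_1>0$,

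$$\mathrm{TV}(p_J,p^A)\ge\begin{cases}c_1\min\{1,\ 1.3^n\bar\theta\}&\text{(exact)},\\ c_1\min\{1,\ 1.3^n\bar\theta/J\}&\text{(first-order)}.\end{cases}\tag{6}$$

**Theorem 3.1.** Take $\bar\theta=\min\{\eta,\varepsilon/4\}$ and $n=\lfloor(N/(2T+1)-4)/3\rfloor$. Then (3) holds, and $n=\Theta(N)$ for $N\ge N_0$.

We have $\rho(d_0,d[\pi_0])\le2\theta$. Since $p^0\propto\pi_0S^0$ and $\operatorname{osc}\log S^0\le2\theta$, we also have $\rho(d[\pi_0],d[p^0])\le2\theta$. Thus H2($\varepsilon$) holds, and (6) gives the lower bound.

Finally, $p_j\propto\pi_{a_j}S^j$ and $p^{a_j}\propto\pi_{a_j}S^0$. By Lemma B.1, all the stated ratios are $1+O(\eta)$. ∎

**Theorem 3.2.** Suppose first that $\delta_{\max}\le\eta$, so that $D=2T+1$. Take $\bar\theta=\eta$ and $n=\lfloor(A/(2D)-4)/3\rfloor$. Condition (3) holds whenever $J\le e^{A/6}$. For small enough $c$ and large enough $N_0$, the assumption $J\le e^{cA}$ implies both this inequality and $J\le1.3^n$. Since $F^0\equiv1$, H2(0) holds, and (6) gives the claim.

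Suppose instead that $\delta_j>\eta$ for some $j$. Let one token $v$ lie in two triples $\{v,*,*\}$, with rewards $-1$ and $0$ and with weights chosen so that $t(v)=a_j$. Add a triple of fresh tokens with reward $0$ and weight $W_A(v)$, and take $F^0\equiv1$.

Here $b=0$ in every phase, so every increment in (2) is nonpositive. Phase $j$ alone gives

$$u^J(v)\le-\int_0^\eta\big(\sigma(a)-\tfrac12\big)\,da\le-\eta^2/10 .$$

The token $v$ appears with probability $1/2$ under $p^A$, and with probability $(F^J(v)+2)/(F^J(v)+5)$ under $p_J$. The total variation is therefore at least $(1-e^{-\eta^2/10})/12$. ∎

**Corollary 3.3.** Concatenate $m$ copies of an instance, using the product denoiser and the average of the $m$ rewards. This preserves H1 and H2.

The output law is a product, and both critics are sums over the copies. Each copy therefore follows (1) with the schedule $(a_j/m)$. This schedule has total tilt $A/m$, and its value of $N$ is at least $N/m$. The theorems give error at least $c$ in each copy, with $c_\xi=c/m$ and $N_\xi=mN_0$.

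The Hellinger affinity of each copy is then at most $\sqrt{1-c^2}$, and affinities multiply. Hence $\mathrm{TV}(p_J,p^A)\ge1-(1-c^2)^{m/2}$. It remains to take $m$ large. ∎

### B.5 Proof of Proposition 3.4

For laws $q,q'$ with the same support and any function $f$,

$$|\mathbb E_{q'}f-\mathbb E_qf|\le\tfrac14\operatorname{osc}(f)\operatorname{osc}\log(q'/q).\tag{7}$$

Indeed, along the geometric interpolation from $q$ to $q'$, the derivative of the mean is the covariance of $f$ and $\log(q'/q)$.

Let $\rho_j=\rho(d_j,d[p^{a_j}])$ and $\phi=\log(p_j/p^{a_j})$. For each reveal order, the likelihood ratio lies in $[e^{-L\rho_j},e^{L\rho_j}]$. Thus $\operatorname{osc}\phi\le2L\rho_j$, and (7) gives

$$\mathrm{TV}(p_j,p^{a_j})\le L\rho_j/2.\tag{8}$$

By Bayes' rule, $d[p^{a_{j+1}}]$ is obtained from $d[p^{a_j}]$ using the critic $h^*(x)=\log\mathbb E_{p^{a_j}}[e^{\delta_jr}\mid x]$. Hence $\rho_{j+1}\le\rho_j+\operatorname{osc}(h_j-h^*)$.

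For the exact variant, let $q_\lambda\propto p^{a_j}(\cdot\mid x)e^{\lambda\phi}$ and $q'_\lambda\propto q_\lambda e^{\delta_jr}$. The derivative of $\log\mathbb E_{q_\lambda}e^{\delta_jr}$ in $\lambda$ is $\mathbb E_{q'_\lambda}\phi-\mathbb E_{q_\lambda}\phi$. By (7), its absolute value is at most $\min\{1,\delta_j/2\}\operatorname{osc}\phi$. Integrating over $[0,1]$ gives

$$\rho_{j+1}\le\big(1+4L\min\{1,\delta_j/2\}\big)\rho_j .$$

For the first-order variant, (7) gives $|\mathbb E_{p_j}[r\mid x]-\mathbb E_{p^{a_j}}[r\mid x]|\le L\rho_j$. Jensen's inequality and Hoeffding's lemma give $0\le h^*-\delta_j\mathbb E_{p^{a_j}}[r\mid x]\le\delta_j^2/2$. Therefore

$$\rho_{j+1}\le(1+2L\delta_j)\rho_j+\delta_j^2/2 .$$

Iterate these recursions from $\rho_0\le\varepsilon$ and apply (8). ∎

### B.6 Proof of Proposition 5.1

Let $\Phi_j=\sum_{i<j}\delta_iV_i$, so that $d_j^\ell(y\mid x)\propto d_0^\ell(y\mid x)e^{\Phi_j(x^{\ell\to y})}$. For a state with at least one mask, define

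$$(\mathcal B_d\Phi)(x)=\frac1{|\mathcal M(x)|}\sum_{\ell\in\mathcal M(x)}\log\sum_yd^\ell(y\mid x)\,e^{\Phi(x^{\ell\to y})}.$$

Then $\mathcal B_{d_0}\Phi_{j+1}-\mathcal B_{d_0}\Phi_j=\mathcal B_{d_j}(\delta_jV_j)$.

The value $V_j(x)$ is the mean of $V_j$ after one step of the sampler. Jensen's inequality and Hoeffding's lemma therefore place $\mathcal B_{d_j}(\delta_jV_j)-\delta_jV_j$ in $[0,\delta_j^2/2]$. Summing over $j$ gives

$$|\mathcal B_{d_0}\Phi_J-\Phi_J|\le\Delta:=\tfrac12\sum_j\delta_j^2 .$$

The function $\Phi^*(x)=\log\mathbb E_{p^0}[e^{Ar}\mid x]$ is a fixed point of $\mathcal B_{d[p^0]}$, and it agrees with $\Phi_J$ on clean sequences. The operators $\mathcal B_{d_0}$ and $\mathcal B_{d[p^0]}$ differ by at most $\varepsilon$, and both are nonexpansive in the uniform norm. Induction on the number of masks gives

$$|\Phi_J(x)-\Phi^*(x)|\le|\mathcal M(x)|\,(\varepsilon+\Delta).$$

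Since $d[p^A]^\ell(y\mid x)\propto d[p^0]^\ell(y\mid x)e^{\Phi^*(x^{\ell\to y})}$, we obtain $\rho(d_J,d[p^A])\le2L(\varepsilon+\Delta)$. Inequality (8) completes the proof. ∎
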